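# Recovery of Generic Linear Elastic Equilibria from Two Distributions and at Most One Landmark

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupled optimal transport (OT) estimates a deformation from a source distribution, a target distribution, and a few landmarks. These data cannot determine an arbitrary deformation. This paper shows that they do determine a generic elastic equilibrium. The source is any smooth positive density, possibly constant, on the closure of a Lipschitz domain in dimension $d\geqslant2$. It lies inside a homogeneous isotropic linearly elastic body, which carries an unknown boundary load and no body force. For almost every load that embeds the source, the target determines the deformation of the source, up to a point reflection when the source is centrally symmetric. Hence at most one landmark is needed. At each such deformation, and under an a priori bound, the inverse problem is Lipschitz stable in the Wasserstein distance up to a power of a logarithm. Coupled OT, restricted to equilibria and suitably weighted, therefore recovers the deformation with an error almost linear in the data error. We also prove uniqueness up to rigid symmetries for uniform compressible neo-Hookean bodies under almost every small boundary displacement.

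## 1. Introduction

Optimal transport compares two distributions by moving one onto the other at least cost, and it is a standard tool in image and shape registration [9]. Elastic registration instead selects a deformation through its strain energy [12]. Neither criterion need return the deformation that produced the data, so annotated landmarks are often added [8]. Gu, Sun, and Xu [7] combine these ingredients in a coupled OT model, whose purpose is to recover the underlying deformation from sparse landmarks. They prove that the model has minimizers and analyze an alternating algorithm.

Those results leave open whether the deformation can be recovered at all. Mass conservation gives one scalar equation for $d$ unknown functions, and finitely many landmarks cannot supply the rest. Known identifiability results restrict the geometry of the map, for example to convex gradients [4], conformal maps [5], or isometries [15], or they observe its action on several densities [3]. An elastic body under a general boundary load satisfies none of these geometric restrictions. Small loads even suggest a negative answer: for a uniform source, every harmonic divergence-free displacement leaves the interior density unchanged to first order.

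In this paper, we prove that one pair of distributions nevertheless suffices for a generic load. Fix a source $\mu$ with a smooth positive density on the closure of a Lipschitz domain $D$ inside the body. For almost every equilibrium $T$ of isotropic linear elasticity that embeds $\overline D$, every equilibrium $T'$ obeying a fixed bound near $\overline D$ satisfies
$$
W_2\leqslant\min_S\|T'-T\circ S\|_{L^\infty(D)}\leqslant C\,W_2\log^\theta(e+1/W_2),\qquad W_2=W_2(T'_\#\mu,T_\#\mu).
$$
Here $S$ is the identity or, if $\mu$ is centrally symmetric, the point reflection (Theorems 3.6 and 4.4). The constants depend on $T$ and the bound. The competitor $T'$ need not be injective or close to $T$, and $\mu$ may be a binary mask. We deduce an error bound for coupled OT with at most one landmark (Theorem 4.5). Uniqueness also extends to a nonlinear material (Theorem 3.7).

The proof shows that, generically, two deformations with the same target must produce the same first-order variations of the target. These variations reveal a characteristic cone of the elasticity system, and hence the Euclidean angles of the reference body. Comparing tangent spaces in this way is an idea from tensor identifiability [6]. We also borrow a filtration argument from $\mathcal D$-module theory [10], ultrapowers for uniform bounds [2], and finite-type estimates [13]. The stability proof follows the approach to inverse problems through overdetermined systems and interpolation in [1, 14].

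**Notations.** We write $\nabla T$ for the Jacobian matrix and $T_\#\mu$ for the pushforward. Domains are connected. The dot product is extended bilinearly to $\mathbb C^d$, and $\zeta\ne0$ is *null* if $\zeta\cdot\zeta=0$. A matrix is *conformal* if it is a positive multiple of an orthogonal matrix. A map or vector field is *homothetic* if it has the form $\lambda x+b$ with $\lambda\in\mathbb R$. On a domain, this is equivalent to having a scalar Jacobian matrix everywhere. We denote by $\tau_x^nT$ the Taylor polynomial of degree $n$ of $T(x+\cdot)-T(x)$, and by $\mathfrak m^j$ the power series with no terms of degree below $j$. Symbols are formed by replacing $\partial$ with the dual variable.

## 2. Coupled OT model with equilibrium constraints

In this section, we recall the coupled OT model and then describe the deformations to be recovered.

### 2.1. Background

Let $\Omega\subset\mathbb R^d$, $d\geqslant2$, be a bounded Lipschitz domain. Let $\Gamma_D\subset\partial\Omega$ have positive surface measure and not be dense in $\partial\Omega$. Set
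$$
\mathcal U=\{u\in H^1(\Omega;\mathbb R^d):u=0\text{ on }\Gamma_D\},\qquad T_u={\rm Id}+u .
$$
With quadratic losses and unit landmark weights, the model of [7] minimizes
$$
\mathcal F(\pi,u)=\int\big[(1-\alpha)|x-y|^2+\alpha|T_u(x)-y|^2\big]{\rm d}\pi+\beta E_{\rm el}(u)+\sum_{i=1}^m|A_r^i(u)-\Delta_i^{\rm lm}|^2 \tag{2.1}
$$
over couplings $\pi\in\Pi(\mu,\nu)$ and $u\in\mathcal U$. Here $A_r^i$ is the average over $B_r(x_i)\cap\Omega$, and $\Delta_i^{\rm lm}$ is an observed displacement. The energy is $E_{\rm el}(u)=\frac12\int_\Omega(|\varepsilon(u)|^2+(\operatorname{div}u)^2)$, where $\varepsilon(u)$ is the symmetric gradient.

No method can recover a general $u\in\mathcal U$. If $\mu$ has a smooth positive density $f$ on a ball away from the landmarks, then $T_u$ can be composed with the flow of any field $X$ supported there with $\operatorname{div}(fX)=0$. This changes none of the data.

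### 2.2. Equilibrium model

We assume that the true deformation is caused by forces on the boundary. Fix $\kappa>0$ and define
$$
L=\Delta+\kappa\nabla\operatorname{div},\qquad \mathcal E=\{u\in\mathcal U:Lu=0\text{ in }\Omega\}.
$$
The energy $E_{\rm el}$ corresponds to $\kappa=3$. We call any local solution of $LT=0$ an *equilibrium*. Equilibria are biharmonic, so they are analytic and obey interior Cauchy estimates. If $u\in\mathcal E$, then $T_u$ is an equilibrium.

The source is a probability measure $\mu=f\mathbf 1_D\,{\rm d}x$. Here $D$ is a Lipschitz domain with $\overline D\subset\Omega$, and $f$ is smooth and positive on a neighborhood of $\overline D$. We call $u\in\mathcal E$ *admissible* if $T_u$ is injective and $\det\nabla T_u>0$ on $\overline D$. The admissible fields form an open set containing $0$.

Let $\bar x$ be the barycenter of $\mu$ and $\sigma(x)=2\bar x-x$. Set $G_\mu=\{{\rm Id},\sigma\}$ if $\sigma_\#\mu=\mu$, and $G_\mu=\{{\rm Id}\}$ otherwise. Comparing means and variances shows that $G_\mu$ contains every homothetic map preserving $\mu$.

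A property holds for *almost every* element of a separable Hilbert space, such as $\mathcal E$, if it holds outside a Borel set that is null for every Gaussian measure of full support. Each such measure is a product of nondegenerate Gaussians in an eigenbasis of its covariance.

Let $\mathcal H_n$ be the space of polynomial equilibria of degree at most $n$ that vanish at $0$. The next lemma is the classical Runge duality argument [11].

**Lemma 2.1.** *For $x\in\Omega$ and $n\geqslant1$, the map $\tau_x^n:\mathcal E\to\mathcal H_n$ is onto. Hence, for every null set $Z\subset\mathcal H_n$, almost every $u\in\mathcal E$ satisfies $\tau_x^nT_u\notin Z$.*

*Proof.* Let a linear functional on $\mathcal H_n$ vanish on the image. Extend it to all polynomials of degree at most $n$ and compose with $\tau_x^n$. This gives a distribution $\Lambda$ supported at $x$.

Choose a ball $B$ centered on $\partial\Omega$ and disjoint from $\overline{\Gamma_D}$, and put $\Omega'=\Omega\cup B$. For a test field $\varphi$ on $\Omega'$, let $u_\varphi\in H_0^1(\Omega')$ solve $Lu_\varphi=\varphi$. The distribution $G(\varphi)=\Lambda(u_\varphi)$ satisfies $LG=\Lambda$.

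If $\varphi$ is supported in $B\setminus\overline\Omega$, then $u_\varphi|_\Omega\in\mathcal E$, so $G(\varphi)=0$. By analyticity, $G$ vanishes on $\Omega'\setminus\{x\}$. Thus $\Lambda(h)=G(Lh)=0$ for every polynomial equilibrium $h$, which proves surjectivity. The last assertion holds because $\tau_x^nT_u$ then has a nondegenerate Gaussian law. ∎

## 3. Identifiability

We first prove an algebraic statement about variations of densities. We then show that it applies to generic deformations and deduce uniqueness. Sections 3.1 and 3.2 cover general elliptic systems.

### 3.1. Characteristic cones

Let $\mathcal L$ be a $d\times d$ second-order operator with formal power series coefficients in $y=(y_1,\dots,y_d)$, over a field of characteristic zero. Let $a(\eta)$ be its principal symbol at $y=0$. We call $\mathcal L$ *noncharacteristic* if $a(e_1)$ is invertible.

In that case $\mathcal LU=0$ can be solved for $\partial_1^2U$. There is thus exactly one formal solution with given *Cauchy data*, meaning the coefficients of the monomials of degree at most one in $y_1$. Examining the lowest homogeneous term of the difference gives
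$$
\mathcal LU\in\mathfrak m^j\ \Longrightarrow\ U\text{ agrees modulo }\mathfrak m^{j+2}\text{ with the formal solution having the same Cauchy data.} \tag{3.1}
$$

**Lemma 3.1.** *For every $\ell\geqslant1$ there is $k=k(d,\ell)$ with the following property. Let $\mathcal L_0,\dots,\mathcal L_\ell$ be noncharacteristic operators over $\mathbb R$, with symbols $a_j$. Let $g_0,\dots,g_\ell\in\mathbb R[[y]]$ with $g_0(0)\ne0$. Suppose that for each formal solution of $\mathcal L_0U=0$ with $U(0)=0$ there are formal solutions of $\mathcal L_jU_j=0$ such that*
$$
\operatorname{div}(g_0U)\equiv\sum_{j=1}^\ell\operatorname{div}(g_jU_j)\pmod{\mathfrak m^k}. \tag{3.2}
$$
*Then, for some integer $N$,*
$$
(\det a_1(\eta)\cdots\det a_\ell(\eta))^N\,\eta^\top a_0(\eta)^{-1}\quad\text{is a row of polynomials.} \tag{3.3}
$$

*Proof.* We first assume equality in (3.2) and work over any field $K$ of characteristic zero. Let $\mathcal D$ be the ring of scalar differential operators over $K[[y]]$, and let $\mathcal D_i$ consist of those of order at most $i$. Its graded ring $K[[y]][\eta]$ is Noetherian. Consider rows of operators modulo the equations,
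$$
M=\bigoplus_{j=1}^\ell\mathcal D^d/\mathcal D^d\mathcal L_j ,
$$
and let $M_i$ consist of the classes of rows of order at most $i$. The right side of (3.2) defines an element $\mathfrak g\in M_1$.

The graded module of $\mathcal D\mathfrak g$, for the filtration induced by $M$, is a submodule of the graded module of $M$. It is therefore finitely generated. Lifting its generators and using induction on $i$, we find an integer $i_0$ such that
$$
\mathcal D\mathfrak g\cap M_i\subset\mathcal D_{i+i_0}\mathfrak g\qquad\text{for all }i .
$$

Choose $E\in\mathcal D$ of order $q=2d\ell$ whose principal symbol is the product of the determinants of the principal symbols of $\mathcal L_1,\dots,\mathcal L_\ell$. The adjugate formula shows that $EM_i\subset M_{i+q-1}$. Hence $E^N\mathfrak g=E'\mathfrak g$ for an operator $E'$ of order at most $1+i_0+N(q-1)$. Take $N>1+i_0$. Then $Q=E^N-E'$ has the same principal symbol as $E^N$, and $Q\mathfrak g=0$. Our hypothesis now gives
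$$
Q\operatorname{div}(g_0U)=0\qquad\text{whenever }\mathcal L_0U=0,\ U(0)=0 .
$$

Let $w$ be a homogeneous vector polynomial of degree $Nq+1$ with $a_0(\partial)w=0$. By (3.1), it is the lowest term of such a solution $U$. Evaluating at $y=0$ gives $\rho(\partial)w=0$, where
$$
\rho(\eta)=(\det a_1\cdots\det a_\ell)^N\eta^\top .
$$
The pairing $(\rho,w)\mapsto\rho(\partial)w$ is perfect in each degree. Since $\rho$ annihilates the kernel of $a_0(\partial)$, it lies in the image of the transpose. That is, $\rho=\rho'a_0$ for a polynomial row $\rho'$, which is (3.3).

Now suppose that no finite $k$ works over $\mathbb R$, and choose a counterexample for each $k$. Let $K$ be the ultrapower of $\mathbb R$ along a free ultrafilter on these indices. Taking classes coefficient by coefficient respects sums, products, and derivatives. It produces noncharacteristic operators and series over $K$ with $g_0(0)\ne0$.

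Every formal solution $U$ over $K$ with $U(0)=0$ is the class of a sequence of such real solutions, obtained by choosing representatives of its Cauchy data. The classes of the corresponding $U_j$ satisfy (3.2) with equality. The first part gives $\rho=\rho'a_0$ over $K$. This identity involves finitely many coefficients, so it holds for one of the counterexamples, a contradiction. ∎

### 3.2. Comparison of tangent spaces

We need the following form of Sard's theorem.

**Lemma 3.2.** *Let $Y,Z$ be finite-dimensional manifolds, and let $E:Y\times Z\to\mathbb R^q$ be smooth. For almost every $y$, every $z$ with $E(y,z)=0$ satisfies $\operatorname{ran}\partial_yE(y,z)\subset\operatorname{ran}\partial_zE(y,z)$.*

*Proof.* Suppose that the inclusion fails at a zero $(y,z)$, and let $j$ be the rank of $\partial_zE$ there. Choose a set $I$ of $j+1$ components for which ${\rm d}E_I(y,z)$ is onto. Then $(y,z)$ lies on the manifold $\{E_I=0,\ {\rm d}E_I\text{ onto}\}$. Since $\partial_zE_I$ is not onto, it is a critical point of the projection of this manifold to $Y$. Apply Sard's theorem for each of the finitely many sets $I$. ∎

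Consider a system
$$
\mathcal N(T):=\sum_{i,j}\mathbb A^{ij}(\nabla T)\,\partial_i\partial_jT=0, \tag{3.4}
$$
whose $d\times d$ coefficients are analytic on an open set $\mathcal O$ of invertible matrices. Assume that
$$
a_F(\eta)=\sum_{i,j}\mathbb A^{ij}(F)(F^\top\eta)_i(F^\top\eta)_j
$$
is invertible for $F\in\mathcal O$ and real $\eta\neq0$.

Let $\mathcal J_n$ be the set of polynomials $h$ of degree at most $n$ with $h(0)=0$, $\nabla h(0)\in\mathcal O$, and $\mathcal N(h)\in\mathfrak m^{n-1}$. Solving degree by degree shows that $\mathcal J_n$ is an analytic manifold, with the Cauchy data as global coordinates. Its tangent vectors at $h$ are the polynomials $w$ of degree at most $n$ with $w(0)=0$ and $\mathcal N'(h)w\in\mathfrak m^{n-1}$.

For $x\in D$ and $h\in\mathcal J_n$, define the germ
$$
g_{x,h}=\frac{f(x+\cdot)}{|\det\nabla h|}\circ h^{-1},
$$
and let $\Psi_n(x,h)$ be its Taylor polynomial of degree $n-1$ at $0$. The map $\Psi_n$ is smooth, and it and its derivatives are analytic in $h$. If $T$ solves (3.4) near $x$, then $\Psi_n(x,\tau_x^nT)$ is the Taylor polynomial at $T(x)$ of the *local density* $(f/|\det\nabla T|)\circ T^{-1}$.

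**Lemma 3.3.** *Let $n=k(d,\ell)+1$. If*
$$
\operatorname{ran}\partial_h\Psi_n(x_0,h_0)\subset\sum_{j=1}^\ell\operatorname{ran}{\rm d}\Psi_n(x_j,h_j),
$$
*then (3.3) holds with $a_j=a_{F_j}$, where $F_j=\nabla h_j(0)$.*

*Proof.* Define $\mathcal L_hU=(\mathcal N'(h)(U\circ h))\circ h^{-1}$. This operator is noncharacteristic, with symbol $a_{\nabla h(0)}$. The continuity equation gives
$$
{\rm d}\Psi_n(\dot x,w)\equiv-\operatorname{div}(g_{x,h}U)\pmod{\mathfrak m^n},\qquad U=(w-\nabla h\,\dot x)\circ h^{-1}.
$$
Since $\mathcal N'(h)\partial_ih=\partial_i\mathcal N(h)$, we have $\mathcal L_hU\in\mathfrak m^{n-2}$. By (3.1), we may replace $U$ with a formal solution, and the congruence remains valid modulo $\mathfrak m^{n-1}$.

Conversely, let $U$ be a formal solution with $U(0)=0$. The truncation $w$ of $U\circ h$ to degree $n$ is tangent to $\mathcal J_n$, and the congruence holds with $\dot x=0$. The assumed inclusion therefore implies (3.2), and Lemma 3.1 applies. ∎

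**Proposition 3.4.** *Fix $x\in D$ and $\ell\geqslant1$, and let $n=k(d,\ell)+1$. There is a null set $Z\subset\mathcal J_n$ with the following property. Let $T_0,\dots,T_\ell$ be smooth solutions of (3.4) near points $x_0=x,x_1,\dots,x_\ell$ of $D$, with a common value $y=T_j(x_j)$. Suppose that $\tau_x^nT_0\notin Z$, and that near $y$ the local density of $T_0$ is the sum of the others. Then (3.3) holds with $a_j=a_{\nabla T_j(x_j)}$.*

*Proof.* Apply Lemma 3.2 to $\Psi_n(x,h_0)-\sum_{j\geqslant1}\Psi_n(x_j,h_j)$, with $h_0$ as the first variable. Then use Lemma 3.3. ∎

For the operator $L$, we let $\mathcal O$ consist of all invertible matrices, so that $\mathcal J_n$ is open in $\mathcal H_n$. Put $q_j(\eta)=|F_j^\top\eta|^2$. Then $\det a_{F_j}=(1+\kappa)q_j^d$, and $q_0$ is irreducible over $\mathbb R$. The nonzero row $\eta^\top a_{F_0}^{-1}$ is homogeneous of degree $-1$, so it is not polynomial. Its denominators are powers of $q_0$. Thus (3.3) forces $q_0$ to be proportional to some $q_j$:
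$$
\text{for the operator }L,\ \text{(3.3) implies that }F_0^{-1}F_j\text{ is conformal for some }j\geqslant1. \tag{3.5}
$$

### 3.3. Conformal changes of variables

**Lemma 3.5.** *For almost every $u\in\mathcal E$, the map $T=T_u$ has the following properties.*

1. *If $S:D\to D$ is smooth, $\nabla S$ is conformal, and $L(T\circ S)=0$, then $S$ is homothetic.*
2. *If $X$ is a smooth field on $D$, $\nabla X\in\mathbb RI\oplus\mathfrak{so}(d)$, and $L(\nabla T\,X)=0$, then $X$ is homothetic.*

*Proof.* First let $d\geqslant3$. By Liouville's theorem, $S$ is a Möbius map and $X$ belongs to the finite-dimensional space of conformal Killing fields. For null $\zeta$ and $\chi\cdot\zeta=0$, the polynomial
$$
h(x)=(\zeta\cdot x)^j\chi \tag{3.6}
$$
is a complex equilibrium. The null cone is irreducible and spans $\mathbb C^d$, so it is not contained in a finite union of proper subspaces. For any nonscalar matrix $B$, we can therefore choose $\zeta$ that is not an eigenvector of $B^\top$, and then $\chi$ with $\chi\cdot B^\top\zeta\ne0$. If $B$ is conformal and $j\geqslant2$, then
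$$
L(h(Bx))=\kappa j(j-1)(\chi\cdot B^\top\zeta)(B^\top\zeta\cdot x)^{j-2}B^\top\zeta\ne0 .
$$
If instead $B\in\mathbb RI\oplus\mathfrak{so}(d)$, differentiating this identity along $e^{tB}$ gives
$$
L(\nabla h\,Bx)=\kappa j(j-1)(\chi\cdot B^\top\zeta)(\zeta\cdot x)^{j-2}\zeta\neq0 .
$$

For a Möbius map $S$ fixing $0$ with $\nabla S(0)$ nonscalar, consider $h\mapsto L(h\circ S)\bmod\mathfrak m^{n-1}$ on $\mathcal H_n$. Taking real or imaginary parts above gives images with lowest terms of each degree $0,\dots,n-2$. The rank is thus at least $n-1$. The same holds for $h\mapsto L(\nabla h\,X)\bmod\mathfrak m^{n-1}$ when $\nabla X(0)$ is nonscalar, because the constant part of $X$ contributes nothing.

Choose $n-1$ larger than the dimension of the Möbius group. By Lemma 3.2, the union of the kernels of all these maps is a null set $Z$. For almost every $u$, we have $\tau_x^nT\notin Z$ at every point of a countable dense subset of $D$. If $S$ were not homothetic, some such $x$ would equal $S(x')$ with $\nabla S(x')$ nonscalar. Translating $x$ and $x'$ to $0$ would give $\tau_x^nT\in Z$. The same argument applies to $X$.

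Now let $d=2$, and put $c=\kappa/(2+\kappa)$. In complex notation,
$$
LT=(4+2\kappa)\,\partial_{\bar z}(T_z+c\overline{T_z}).
$$
Thus $T$ is an equilibrium exactly when $T_z=\Phi-c\overline\Phi$ with $\Phi$ holomorphic. For almost every $u$, both $T_{z\bar z}$ and $\partial_{\bar z}^2(T_{\bar z}/T_{z\bar z})$ are nonzero at a fixed point. Indeed, this is the nonvanishing of a polynomial on $\mathcal H_4$, and it holds for $z^2/2-cz\bar z+\bar z^3$. In particular, $\Phi$ is nonconstant.

We use one observation. Suppose that $Y,\Theta,G$ are holomorphic, $\Theta$ is nonconstant, and
$$
(\overline Y-Y)\overline\Theta=G-c\overline G .
$$
Applying $\partial_z\partial_{\bar z}$ shows that $Y$ is constant. Applying $\partial_z$ then shows that $G$ is constant. Hence $Y$ is real.

If $S$ is holomorphic, put $\Theta=\Phi\circ S$. The field $X$ is always holomorphic. We have
$$
(T\circ S)_z=S'\Theta-c\overline{S'\Theta}+c(\overline{S'}-S')\overline\Theta,
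$$
$$
(\nabla T\,X)_z=(X\Phi)'-c\overline{(X\Phi)'}+c(\overline{X'}-X')\overline\Phi .
$$
By the observation, $S'$ and $X'$ are real constants.

Finally, suppose that $S$ is antiholomorphic, and use $\zeta=S(z)$ as a local variable. Then $L(T\circ S)=0$ reads $YT_{\bar\zeta}=G-c\overline G$, where $Y\neq0$ and $G$ are antiholomorphic in $\zeta$. Differentiation gives $YT_{\zeta\bar\zeta}=-c\,\partial_\zeta\overline G$. The left side is antiholomorphic and the right side is holomorphic, so both equal a nonzero constant. Then $G$ and $T_{\bar\zeta}/T_{\zeta\bar\zeta}$ are affine. By analytic continuation, this contradicts the choice of $u$. ∎

### 3.4. Uniqueness

**Theorem 3.6.** *Fix $\mu$ as in Section 2.2. For almost every admissible $u\in\mathcal E$, the following holds with $T=T_u$. If $T'$ is an equilibrium on a neighborhood of $\overline D$ and $T'_\#\mu=T_\#\mu$, then $T'=T\circ S$ on $D$ for some $S\in G_\mu$.*

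*Proof.* By Lemma 2.1, we may assume that $T$ avoids the null sets of Proposition 3.4 for all $\ell$ and all $x$ in a countable dense subset of $D$. We also assume the conclusions of Lemma 3.5.

The measure $\nu=T_\#\mu$ has a bounded density $g$. For every ball $B\subset D$,
$$
\mu(B)\leqslant\nu(T'(B))\leqslant\|g\|_\infty\int_B|\det\nabla T'| .
$$
Thus $T'$ is a local diffeomorphism near $\overline D$. Also $T'(\overline D)=\operatorname{supp}\nu=T(\overline D)$. Hence $S=T^{-1}\circ T'$ is an analytic open map from $D$ into the interior of $\overline D$, which is $D$.

The set $T'(\partial D)$ is compact and null. We can therefore choose a small ball $\Sigma\subset T(D)\setminus T'(\partial D)$ whose preimage in $\overline D$ consists of $\ell\geqslant1$ disjoint open subsets of $D$, each mapped diffeomorphically onto $\Sigma$. On $\Sigma$, the density $g$ is the sum of the local densities of these branches.

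By Proposition 3.4 and (3.5), for a dense set of $y\in\Sigma$, the matrix $\nabla S$ is conformal at one of the $\ell$ preimages of $y$. The $\ell$ corresponding closed subsets cover $\Sigma$, so one has interior. By analyticity, $\nabla S$ is conformal throughout $D$. Lemma 3.5 shows that $S$ is homothetic. Since $S_\#\mu=\mu$, it belongs to $G_\mu$. ∎

By Theorem 3.6, no landmark is needed unless $\mu$ is centrally symmetric. In the symmetric case, $T\circ\sigma$ is a second equilibrium near $\overline D$ with the same target. Any one landmark in $D\setminus\{\bar x\}$ distinguishes it from $T$. The words "almost every" cannot be removed: if $u=0$ and $\mu$ is uniform on a ball, all rotations of the ball give the same target.

Uniqueness does not depend on the linearity of the material law. For the next statement only, let $\Omega$ be smooth and let $\mu$ be uniform on all of $\Omega$. Consider the neo-Hookean energy density $\frac12|F|^2+H(\det F)$, where $H$ is analytic on $(0,\infty)$ and
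$$
H''>0,\qquad H'(1)=-1,\qquad H''(1)>1-2/d .
$$
The last two conditions say that the reference state is stress-free and has positive bulk modulus. The equilibrium equation is
$$
\Delta T+H''(J)(\operatorname{cof}\nabla T)\nabla J=0,\qquad J=\det\nabla T>0. \tag{3.7}
$$
Fix a Sobolev space $H^q(\partial\Omega;\mathbb R^d)$ embedded in $C^{2,1/2}$. For small $\varphi$ in this space, the implicit function theorem gives a unique solution $T^\varphi$ near ${\rm Id}$ in $C^{2,1/2}(\overline\Omega)$ with boundary values ${\rm Id}+\varphi$.

**Theorem 3.7.** *For almost every $\varphi$ in a sufficiently small ball about $0$, every smooth injective solution $T':\Omega\to\mathbb R^d$ of (3.7) with $T'_\#\mu=T^\varphi_\#\mu$ equals $T^\varphi\circ S$ for a rigid motion $S$ preserving $\Omega$.*

The proof is given in Appendix A. In particular, for these loads the scalar density of the deformed body determines its whole Cauchy stress tensor.

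## 4. Stability and recovery

We return to the setting of Section 2.2. We estimate the linearized problem, pass to the nonlinear one, and apply the result to coupled OT.

### 4.1. The linearized problem

For an admissible $u$, its map $T=T_u$, and an equilibrium $v$, write
$$
A=(\nabla T)^{-1},\qquad X=Av,\qquad Pv=f^{-1}\operatorname{div}(fX).
$$
The local density $g_t$ of $T+tv$ satisfies $\dot g_0=-g_0\,(Pv)\circ T^{-1}$.

**Lemma 4.1.** *For almost every admissible $u$, if $v$ is an equilibrium on $D$ with $Pv=0$, then $X$ is homothetic.*

*Proof.* Take $n=k(d,1)+1$, and restrict $\mathcal J_n$ to its connected part where $\det\nabla h(0)>0$. The function
$$
x\mapsto\max_h\operatorname{rank}{\rm d}\Psi_n(x,h)
$$
is bounded, integer-valued, and lower semicontinuous. It is therefore locally constant on a dense open subset of $D$. At each point of that subset, analyticity shows that the maximum is attained for almost every $h$. Hence, for almost every $u$ and all $x$ in a countable dense subset of $D$, the map $\Psi_n$ has constant rank near $(x,\tau_x^nT)$.

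By the rank theorem, the fiber through this point is locally a manifold with tangent space $\ker{\rm d}\Psi_n$. Moreover, the range of ${\rm d}\Psi_n$ is constant along it. By Lemma 3.3 and (3.5), the matrix $A(x)\nabla h'(0)$ is conformal at every nearby point $(x',h')$ of the fiber.

Put $T_t=T+tv$ and define $x_t$ by $T_t(x_t)=T(x)$, so that $\dot x_0=-X(x)$. Since $Pv=0$, the curve $(x_t,\tau_{x_t}^nT_t)$ is tangent to the fiber at $t=0$. Consequently,
$$
\nabla X(x)=\frac{\rm d}{{\rm d}t}\Big|_{t=0}A(x)\nabla T_t(x_t)\in\mathbb RI\oplus\mathfrak{so}(d).
$$
This extends to all of $D$ by continuity, and Lemma 3.5 applies. ∎

Set $j_0=3d+2$. Call $T$ *degenerate at $x$* if there are a null vector $\xi$ and a nonzero pair $(b,p)\in\mathbb C^d\times\mathbb C$ such that
$$
\xi\cdot b=0,\qquad \xi\cdot A(x+t\xi)\big(b-\tfrac12t\kappa p\,\xi\big)=O(t^{j_0+1}). \tag{4.1}
$$
Here $A$ is extended by its Taylor series.

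**Lemma 4.2.** *For almost every admissible $u$, the map $T$ is degenerate at no point of $\overline D$.*

*Proof.* Degeneracy is a closed semialgebraic condition on the polynomials $\tau_x^{j_0+1}T$ with positive Jacobian determinant at $0$. We show that it has codimension greater than $d$. Fix the real matrix $A_0=A(x)$, and let the homogeneous Taylor terms $h_2,\dots,h_{j_0+1}$ be complex equilibria.

Also fix $(\xi,b,p)$. Put $b_0=b$ if $b\ne0$. Otherwise put $b_0=\xi$ and divide (4.1) by $-t\kappa p/2$. For $1\leqslant j<j_0$, the coefficient of $t^j$ is
$$
-\xi\cdot A_0\nabla h_{j+1}(\xi)A_0b_0+(\text{a function of }h_2,\dots,h_j).
$$
For $h_{j+1}$ of the form (3.6), the first term equals
$$
-(j+1)(\xi\cdot A_0\chi)(\zeta\cdot\xi)^j(\zeta\cdot A_0b_0).
$$
This can be made nonzero. If $d\geqslant3$, choose a null $\zeta$ that is orthogonal to neither $\xi$ nor $A_0b_0$ and is not parallel to $A_0^\top\xi$, and then choose $\chi$. If $d=2$, then $b_0$ is parallel to $\xi$, and we take $\zeta=\chi=\bar\xi$. In this case $\bar\xi\cdot A_0\xi$ and its conjugate are nonzero because $\det A_0>0$.

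Each fixed $(\xi,b,p)$ thus imposes $j_0-1$ independent equations. These parameters range over a variety of dimension at most $2d$. The degenerate set therefore has complex codimension at least $j_0-1-2d=d+1$. Its real points have at least the same real codimension, for every $A_0$.

Now fix a Gaussian measure of full support. By Lemma 2.1 and compactness, finitely many covariance eigenvectors span a space $\mathcal V$ that $\tau_x^{j_0+1}$ maps onto $\mathcal H_{j_0+1}$ for all $x$ near $\overline D$. For fixed $u_0$, the map
$$
(x,w)\mapsto\tau_x^{j_0+1}T_{u_0+w},\qquad w\in\mathcal V,
$$
is a submersion. The preimage of the degenerate set is a finite union of manifolds of dimension less than $\dim\mathcal V$, so its projection to $\mathcal V$ is null. The exceptional set of admissible $u$ is relatively closed, and Fubini's theorem shows that it is null. ∎

**Proposition 4.3.** *For almost every admissible $u$, there are $k$ and $C$ such that every equilibrium $v$ near $\overline D$ satisfies*
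$$
\|v\|_{C^0}\leqslant C\Big(\|Pv\|_{C^k}+\Big|\int X\,{\rm d}\mu\Big|+\Big|\int X\cdot(x-\bar x)\,{\rm d}\mu\Big|\Big), \tag{4.2}
$$
*where the norms are taken on $\overline D$.*

*Proof.* Put $p=\operatorname{div}v$ and $V=(v,p)$. Then
$$
\Delta V+K(\partial)V=0,\qquad \operatorname{div}v-p=0,\qquad\text{where }K(\xi)(b,p)=(\kappa p\,\xi,0).
$$
Define $R_0V=Pv$ and $R_{j+1}=[\Delta,R_j]-R_jK(\partial)$. The operator $R_j$ has order at most $j+1$, and $R_jV=\Delta^jPv$. Its symbol $r_j$ in that order satisfies $r_{j+1}=2\xi\cdot\nabla_xr_j-r_jK(\xi)$. Since $K(\xi)^2=0$,
$$
r_j(x,\xi)(b,p)=2^j\frac{{\rm d}^j}{{\rm d}t^j}\Big|_{t=0}\,\xi\cdot A(x+t\xi)\big(b-\tfrac12t\kappa p\,\xi\big).
$$
By Lemma 4.2, the matrix formed by the rows of $(\xi\cdot\xi)I_{d+1}$, the row $(\xi^\top,0)$, and $r_0,\dots,r_{j_0}$ is injective for every $x\in\overline D$ and complex $\xi\ne0$.

Apply the Nullstellensatz to its maximal minors and use Cramer's rule. For large $n$, every homogeneous row of degree $n$ is a combination of these rows with homogeneous polynomial coefficients. This is the surjectivity of a finite matrix depending continuously on $x$. By compactness, we may take one $n\geqslant j_0+1$ and uniformly bounded coefficients. Differentiating the equations accordingly gives
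$$
\|V\|_{C^n}\leqslant C(\|V\|_{C^{n-1}}+\|Pv\|_{C^k}),\qquad k=n+j_0 .
$$

If (4.2) failed, there would be a sequence with $\|V\|_{C^{n-1}}=1$ along which the right side of (4.2) tends to zero. Since $D$ is Lipschitz, a subsequence converges in $C^{n-1}$. The limit gives a nonzero equilibrium on $D$ with $Pv=0$ and both moments zero. By Lemma 4.1, $X=\lambda(x-\bar x)+b$. The moments force $b=0$ and $\lambda=0$, a contradiction. ∎

### 4.2. Stability

Let $D_\rho$ be the open $\rho$-neighborhood of $D$. For an integer $s\geqslant2$, define
$$
\|\nu-\nu'\|_{-s}=\sup\Big\{\int\phi\,{\rm d}(\nu-\nu'):\ \max_{0\leqslant j\leqslant s}\|\nabla^j\phi\|_{L^\infty(\mathbb R^d)}\leqslant1\Big\}.
$$
This distance is at most $W_2(\nu,\nu')$. We also write $\omega_\theta(t)=t\log^\theta(e^\theta+1/t)$, which is increasing in $t$.

**Theorem 4.4.** *For almost every admissible $u$, and all $\rho,M>0$ and $s\geqslant2$, there are $C$ and $\theta$ such that every equilibrium $T'$ on $D_\rho$ with $|T'|\leqslant M$ satisfies*
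$$
\min_{S\in G_\mu}\|T'-T_u\circ S\|_{L^\infty(D)}\leqslant C\,\omega_\theta\big(\|T'_\#\mu-(T_u)_\#\mu\|_{-s}\big).
$$

*Proof.* Let $u$ satisfy Theorem 3.6 and Proposition 4.3, and write $T=T_u$. Shrink $\rho$ so that $\overline{D_\rho}\subset\Omega$. Denote the left side by $E$, and the distance between the measures by $\vartheta$. Replacing $T'$ with $T'\circ\sigma$ if necessary, we have $E=\|v\|_{C^0}$ for $v=T'-T$.

Bounded families of equilibria are precompact on compact subsets. By Theorem 3.6, $\vartheta$ is therefore bounded below when $E$ is bounded below. It suffices to consider small $E>0$.

The map $T$ is a diffeomorphism near $\overline D$. Given $\psi\in C^s(\mathbb R^d)$, we test the two measures against a cutoff of $\psi\circ T^{-1}$. Taylor's formula gives
$$
\Big|\int X\cdot\nabla\psi\,{\rm d}\mu\Big|\leqslant C(\vartheta+E^2)\|\psi\|_{C^s}. \tag{4.3}
$$
This bounds both moments in (4.2). It also bounds $\int\psi\,Pv\,{\rm d}\mu$ when $\psi$ is supported in $D$.

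Each $x\in\overline D$ is the vertex of a truncated cone of fixed shape in $\overline D$. For small $t$, this cone contains a ball of radius comparable to $t$ within distance $t$ of $x$. In (4.3), take $\psi$ to be $f^{-1}$ times a derivative of order at most $k$ of a unit-mass bump on that ball. Comparing the derivatives of $Pv$ at $x$ with their averages yields
$$
\|Pv\|_{C^k}\leqslant Ct^{-(d+k+s)}(\vartheta+E^2)+Ct\|v\|_{C^{k+2}}. \tag{4.4}
$$

We may take the cones so small that, by the Cauchy estimates, the Taylor polynomial of $v$ of degree $n$ at $x$ approximates $v$ on the cone within $C2^{-n}$. On a fixed convex body, Markov's inequality [16] bounds the gradient of a polynomial of degree $n$ by $Cn^2$ times its supremum. Applying it $k+2$ times, with $n=\lceil\log_2(1/E)\rceil$, gives
$$
\|v\|_{C^{k+2}}\leqslant CE\log^{2k+4}(1/E).
$$

Insert this into (4.4) and (4.2), and let $t$ be a small multiple of $\log^{-(2k+4)}(1/E)$. The last term is absorbed, leaving
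$$
E\leqslant C(\vartheta+E^2)\log^\theta(1/E),\qquad\theta=(2k+4)(d+k+s).
$$
For small $E$, the quadratic term is absorbed as well. If $E\leqslant\vartheta$, the assertion is immediate. Otherwise $\log(1/E)\leqslant\log(1/\vartheta)$, and it follows again. ∎

The reverse bound $W_2(T'_\#\mu,T_\#\mu)\leqslant\|T'-T\circ S\|_{L^\infty(D)}$ always holds for $S\in G_\mu$. Theorem 4.4 is therefore optimal up to the logarithmic factor.

### 4.3. Convergence of coupled OT

Let $u_\star$ satisfy Theorem 4.4, and put $T=T_{u_\star}$ and $\nu=T_\#\mu$. Suppose that the observed measures $\hat\mu,\hat\nu$ and the landmarks satisfy $\operatorname{supp}\hat\mu\subset\overline D$ and
$$
W_2(\hat\mu,\mu)\leqslant\delta,\qquad W_2(\hat\nu,\nu)\leqslant\delta,\qquad|\Delta_i^{\rm lm}-A_r^i(u_\star)|\leqslant\delta,\qquad 0<\delta\leqslant\tfrac12 .
$$
If $\mu$ is not centrally symmetric, we allow $m=0$. Otherwise we require one landmark with $B_r(x_1)\subset D$ and $A_r^1(T)\ne A_r^1(T\circ\sigma)$. Every $x_1\in D\setminus\{\bar x\}$ qualifies when $r$ is small.

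**Theorem 4.5.** *Under these assumptions, let $\beta=\delta^2$ and $1-\delta^2\leqslant\alpha\leqslant1$. Then (2.1) has a minimizer on $\Pi(\hat\mu,\hat\nu)\times\mathcal E$, and every minimizer $(\hat\pi,\hat u)$ satisfies*
$$
\|\hat u-u_\star\|_{L^\infty(D)}\leqslant C\delta\log^\theta(1/\delta).
$$
*The constants do not depend on $\delta$ or on the observation errors. The same bound holds for any pair in this set with $\mathcal F\leqslant C_0\delta^2$, with $C$ also depending on $C_0$.*

*Proof.* Korn's inequality makes $E_{\rm el}$ coercive on $\mathcal E$. Weak convergence in $\mathcal E$ implies uniform convergence on $\overline D$, and $\Pi(\hat\mu,\hat\nu)$ is narrowly compact. The direct method therefore gives a minimizer.

Since $T$ is Lipschitz on $\overline D$, we have $W_2(T_\#\hat\mu,\hat\nu)\leqslant C\delta$. Pulling an optimal plan back through $T$ gives a coupling $\pi$ with $\mathcal F(\pi,u_\star)\leqslant C\delta^2$. It thus suffices to prove the last assertion.

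If $\mathcal F(\hat\pi,\hat u)\leqslant C_0\delta^2$, then $E_{\rm el}(\hat u)\leqslant C_0$. Hence $\hat T=T_{\hat u}$ is bounded in $C^1$ on a fixed neighborhood of $\overline D$. The transport term gives $W_2(\hat T_\#\hat\mu,\hat\nu)\leqslant C\delta$, and so $W_2(\hat T_\#\mu,\nu)\leqslant C\delta$. By Theorem 4.4, $\hat T$ is within $C\omega_\theta(\delta)$ of $T\circ S$ for some $S\in G_\mu$.

In the symmetric case, the landmark term gives $|A_r^1(\hat T)-A_r^1(T)|\leqslant C\delta$. This excludes $S=\sigma$ for small $\delta$. For the remaining $\delta$, the bound follows from the boundedness of $\hat T$. ∎

Theorem 4.5 applies, for example, when both distributions are discretized on cells of diameter $\delta$. The weak distance in Theorem 4.4 also gives a sampling rate whose power of $n$ does not depend on the dimension.

**Remark 4.6.** Let $\hat\mu_n,\hat\nu_n$ be empirical measures of $n\geqslant2$ independent samples from $\mu$ and from $\nu$. Fix $s\geqslant2$ with $s>d/2$, and $M\geqslant\|u_\star\|_{H^1}$. Let $\hat u$ be a measurable minimizer of $\|(T_u)_\#\hat\mu_n-\hat\nu_n\|_{-s}$ over the ball of radius $M$ in $\mathcal E$. Interior estimates and the triangle inequality give
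$$
\|(T_{\hat u})_\#\mu-\nu\|_{-s}\leqslant C\big(\|\hat\mu_n-\mu\|_{-s}+\|\hat\nu_n-\nu\|_{-s}\big).
$$
For measures on a fixed compact set, these distances are bounded by a multiple of the Hilbert norm of $H^{-s}$. Dirac masses are bounded in that space, so the right side has mean $O(n^{-1/2})$. Since $\omega_\theta(t)\leqslant(1+t/t_0)\omega_\theta(t_0)$ for all $t,t_0>0$, Theorem 4.4 yields
$$
\mathbb E\min_{S\in G_\mu}\|T_{\hat u}-T\circ S\|_{L^\infty(D)}\leqslant Cn^{-1/2}\log^\theta n .
$$

## 5. Conclusions

This paper showed that one pair of distributions determines a generic linear elastic equilibrium, up to a possible point reflection, even when the source density is constant. The inverse problem is Lipschitz stable up to a power of a logarithm, so coupled OT over equilibria recovers the deformation with at most one landmark. Uniqueness up to rigid symmetries also holds for uniform neo-Hookean bodies under generic small loads.

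The exceptional loads and the stability constants are not explicit, and the constants depend on the true deformation. The model (2.1) remains nonconvex, and we have not shown that an alternating iteration reaches the energy level required in Theorem 4.5. Such an algorithmic guarantee, and stability for nonlinear materials, remain open.

## Appendix A. Proof of Theorem 3.7

*Proof.* Equation (3.7) has the form (3.4) with $\mathcal O=\{\det F>0\}$. Proposition 3.4 only uses the smoothness and positivity of $f$ on an open set, so it applies with $D=\Omega$.

We first show that, for almost every $\varphi$, the jet $\Lambda(\varphi)=\tau_x^nT^\varphi$ avoids any given null subset of $\mathcal J_n$. The implicit function theorem also applies to small complex $\varphi$, and interior Schauder estimates bound each derivative of $T^\varphi$ near $x$ uniformly in $\varphi$. Taking limits of difference quotients shows that $\Lambda$ is analytic on a ball independent of $x$ and $n$.

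The linearization of (3.7) at ${\rm Id}$ is $L$ with $\kappa=H''(1)$. Polynomial equilibria therefore show that ${\rm d}\Lambda(0)$ is onto. Given a Gaussian measure of full support, choose finitely many covariance eigenvectors along which a maximal minor $\Xi$ of ${\rm d}\Lambda$ is nonzero at $0$. By analyticity, the zero set of $\Xi$ is covered by the countably many sets
$$
\{\partial^I\Xi=0,\ \partial_i\partial^I\Xi\ne0\},
$$
where derivatives are taken along covariance eigenvectors. Each set meets every line in the $i$th direction in countably many points, so it is null. Where $\Xi\neq0$, the map $\Lambda$ is a local diffeomorphism on slices in the chosen directions. Fubini's theorem proves the claim.

Write $T=T^\varphi$, and regard
$$
B=\nabla T\,\nabla T^\top,\qquad J=\det\nabla T,\qquad\gamma=J^2H''(J)
$$
as functions of $y=T(x)$. Let $B^\sharp$ be the positive multiple of $B+\gamma I$ with determinant $J^2$. The value of
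$$
\operatorname{div}_y\big((B-B^\sharp)/J\big) \tag{A.1}
$$
at $T(x)$ is an analytic function of $\tau_x^2T$ on the connected manifold $\mathcal J_2$. Its derivative at the identity, in a direction $w\in\mathcal H_2$, is
$$
\frac{2\kappa}{1+\kappa}\operatorname{div}\Big(\varepsilon(w)-\frac{\operatorname{div}w}{d}I\Big)=\frac{\kappa}{1+\kappa}\Big(1-\frac2d-\kappa\Big)\nabla\operatorname{div}w .
$$
This is nonzero for $w=(x_1^2-(1+\kappa)x_2^2)e_1$. Thus, for almost every $\varphi$ and all $x$ in a countable dense set, (A.1) is nonzero and Proposition 3.4 applies with $\ell=1$.

Let $T'$ be as in the theorem, and define $B'$ accordingly. The open set $T'(\Omega)$ lies in the interior of $T(\overline\Omega)$, which is $T(\Omega)$. Equality of the densities shows that the two maps have the same $J$ and $\gamma$ there. For (3.7), we have $a_F(\eta)=(\eta\cdot B\eta)I+\gamma\eta\eta^\top$, and hence
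$$
\eta^\top a_0^{-1}=\frac{\eta^\top}{\eta\cdot(B+\gamma I)\eta},\qquad\det a_1=(\eta\cdot B'\eta)^{d-1}\,\eta\cdot(B'+\gamma I)\eta .
$$
By (3.3), at a dense set of points, $B+\gamma I$ is proportional to $B'$ or to $B'+\gamma I$. Recall that $\det B'=\det B$. The first alternative gives $B'=B^\sharp$. In the second, $B'-B$ is a multiple of the positive definite matrix $B+\gamma I$, so $B'=B$. By continuity, one of these equalities holds at each point of $T'(\Omega)$.

Both Cauchy stresses, $B/J+H'(J)I$ and $B'/J+H'(J)I$, are divergence-free. If $B'=B^\sharp$ on an open set, then (A.1) vanishes there, which we have excluded. Therefore $B'=B$ everywhere. The map $S=T^{-1}\circ T'$ has $\nabla S\in SO(d)$ on $\Omega$, so it is a rigid motion. It preserves $\mu$, and hence $\Omega$. ∎
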